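# Forward and Backward State Merging in Concert: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinz (2008) learns the left-to-right iterative languages by merging final states, and the right-to-left iterative languages by merging initial states. We ask what happens when two such learners repeatedly take each other's guesses as data. Each may restrict its merges to words that agree on a *feature*, a morphism into a finite monoid. Alone, each learner always returns a regular language in polynomial time. Together they obey a dichotomy. If the monoid of the forward learner is $\mathscr L$-trivial, then with any partner the limit of the exchange is regular. It has an acceptor of linear size, computable in polynomial time, even when the exchange never stops. For every other monoid there are a feature, a partner and a finite sample whose limit is not recursive, and the class of limits is then not identifiable from positive data. Remembering the last $k$ letters of a word is therefore always safe, while remembering the parity of its length is not.

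## 1 Introduction

Many classes of regular languages are identified in the limit from positive data [1] by building a tree acceptor for the sample and merging its states [2,3,4]. Heinz [5] isolates two very simple learners of this kind. One merges the final states of the prefix tree and learns the left-to-right iterative (LRI) languages. The other merges the initial states of the suffix tree and learns the right-to-left iterative (RLI) languages. He proposes that more complex learners, notably the neighborhood learner for phonotactic patterns [6], be understood as compositions of such parts.

The neighborhood learner intersects a forward guess with a backward guess, so neither half sees what the other has concluded. This paper asks what happens if they do see it. The forward learner generalizes from the sample, the backward learner generalizes from the result, and so on. Does the exchange stop? Is its limit regular? Can the limits be learned? These questions appear not to have been raised. We answer them for the two learners of [5], and then for learners that merge only when a finite feature agrees. Such features play the role of Fernau's distinguishing functions [4] and Kuriyama's finite typings [7].

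There are three results. First, the two learners of [5] agree after linearly many calls, although giving one of them a single bit of information can make the exchange infinite. Second, the limit is regular and efficiently computable whenever the forward feature is $\mathscr L$-trivial, whatever the backward feature may be. This covers the incoming half of the neighborhood, as well as the precedence information used for harmony patterns in [6]. Third, the condition is exact. Every monoid that is not $\mathscr L$-trivial allows a finite sample to have a non-recursive limit.

The closest earlier work concerns rewriting at the ends of a word. Prefix rewriting preserves regularity [8,9], and the method of saturating an acceptor with new transitions is classical [10]. Karhumäki, Kunc and Okhotin [11] study rewriting at both ends and show that very restricted communication between the ends can be computationally universal. In all of these systems the rules are given in advance. Here every generated word supplies new rules. A proof of regularity therefore cannot assume that the rules form a regular set, and a simulation must control all the rules that its own words create. Our simulation borrows the idea of Baker and Book [12] of checking a computation with two linear languages.

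§2 fixes notation. §3 defines the exchange and states the dichotomy. §4 treats the two original learners. §5 proves the positive half of the dichotomy and §6 the negative half. §7 concludes.

## 2 Preliminaries

### 2.1 Strings and Languages

Alphabets are finite, $\lambda$ is the empty word, and $w^r$ is the reverse of $w$. The *tails* and *heads* of $u$ in $L$ are $T_L(u)=\{x:ux\in L\}$ and $H_L(u)=\{x:xu\in L\}$. A *prefix code* is a set of nonempty words none of which is a proper prefix of another. *Suffix codes* are defined symmetrically, and a *bifix code* is both. If $X$ is a prefix code, then words of $X^*$ factor uniquely over $X$, and $T_{X^*}(u)=X^*$ for all $u\in X^*$.

### 2.2 Identification in the Limit

A *text* for $L$ is an infinite sequence with range $L$. A *learner* is a computable map $\phi$ from finite sequences of words to grammars, which may be unrestricted. It *identifies* $L$ if on every text for $L$ its guesses converge to a single grammar for $L$. A class is *identifiable* if one learner identifies all its members.

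We use the locking sequence lemma [13,14]. If $\phi$ identifies a nonempty language $L$, there is a finite sequence $\sigma$ from $L$ such that $\phi(\sigma)$ is a grammar for $L$ and $\phi(\sigma\tau)=\phi(\sigma)$ for all finite sequences $\tau$ from $L$.

### 2.3 Finite State Acceptors

An acceptor $A=(Q,I,F,\delta)$ may be nondeterministic and may have $\lambda$-transitions. Its language is $L(A)$. The prefix tree of a finite sample $S$ is $PT(S)$.

### 2.4 Features

A *feature* is a morphism $f:\Sigma^*\to M$ into a finite monoid. It is *trivial* if $|M|=1$. The monoid $M$ is *$\mathscr L$-trivial* if $M\alpha=M\alpha'$ implies $\alpha=\alpha'$, and *$\mathscr R$-trivial* if $\alpha M=\alpha'M$ implies $\alpha=\alpha'$. Informally, an $\mathscr L$-trivial feature never returns to a value it has left as a word grows leftward.

The following features are $\mathscr L$-trivial, as is any tuple of them:

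- the last $k$ letters of a word, or the whole word if it is shorter (this is the function $I_k$ of [5] on a prefix tree);
- the last $k$ letters from a fixed subalphabet;
- the set of subsequences of length at most $k$.

Parity of length is not $\mathscr L$-trivial. Over two or more letters, neither is the first letter.

## 3 Composing Learners

Fix features $f:\Sigma^*\to M$ and $g:\Sigma^*\to N$. A language $L$ is

1. *forward closed* if $u,v,ux\in L$ and $f(u)=f(v)$ imply $vx\in L$;
2. *backward closed* if $u,v,xu\in L$ and $g(u)=g(v)$ imply $xv\in L$.

It is *closed* if it is both. These properties are preserved by intersection. Write $\mathrm{Fw}(L)$, $\mathrm{Bw}(L)$ and $\mathrm{cl}(L)$ for the least forward closed, backward closed and closed languages containing $L$. Each rule has finitely many premises, so $\mathrm{cl}(L)$ is the union of the chain

$$L\subseteq \mathrm{Fw}(L)\subseteq \mathrm{Bw}(\mathrm{Fw}(L))\subseteq \mathrm{Fw}(\mathrm{Bw}(\mathrm{Fw}(L)))\subseteq\cdots .$$

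We call this chain the *exchange*, its steps *calls*, and $\mathrm{cl}(L)$ its *limit*. Let $\mathcal L(f,g)=\{\mathrm{cl}(S):S\text{ finite}\}$.

For finite $S$, an acceptor for $\mathrm{Fw}(S)$ is obtained as follows. Merge the final states of $PT(S)$ that have equal $f$-values, and then merge states until the acceptor is deterministic (S-UPDATE in [5]). Merged states always have the same $f$-value, and the same tails in every forward closed superset of $S$. The result has at most one final state for each $f$-value, so its language is forward closed. The case of $\mathrm{Bw}$ is symmetric. For trivial features these are the LRI and RLI learners.

*Remark 1.* The second merging phase is needed. For $S=\{b,ba,c,caab\}$, merging final states alone gives $(b+c)(a+aab)^*$, in which $b$ is a tail of $baa$ but not of $b$. Theorem 5 of [5] should therefore be read with S-UPDATE included. Nothing below depends on that theorem.

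The main result is the following. Table 1 lists some instances and companion results.

**Theorem 1.** *For a finite monoid $M$ the following are equivalent. In (2)–(4), $\Sigma$ ranges over all alphabets, $f$ over all morphisms $\Sigma^*\to M$, and $g$ over all features on $\Sigma^*$.*

1. *$M$ is $\mathscr L$-trivial.*
2. *Every language in every $\mathcal L(f,g)$ is regular.*
3. *Every language in every $\mathcal L(f,g)$ is recursive.*
4. *Every $\mathcal L(f,g)$ is identifiable in the limit from positive data.*

Theorem 1 follows from Theorems 3–6. Reversing all words exchanges the two learners, so the mirror statements hold for $\mathscr R$-trivial backward features.

**Table 1.** Limits of Finite Samples

| Forward feature $f$ | Backward feature $g$ | Limit |
|---|---|---|
| trivial | trivial | regular, reached in linearly many calls |
| $\mathscr L$-trivial | any | regular |
| any | $\mathscr R$-trivial | regular |
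| parity of length | suitably chosen | can be non-recursive |
| first and last letter | first and last letter | can be non-recursive |
| length modulo a suitable $k$ | length modulo $k$ | can be non-recursive |

## 4 The LRI and RLI Learners

Suppose both features are trivial. The limit need not be LRI or RLI, since $\mathrm{cl}(\{b,ab,bc\})=a^*bc^*$. It need not be zero-reversible either, although each learner is a part of Angluin's algorithm ZR [2]. For example, the limit of $\{\lambda,aa,ab,ba\}$ is $\{aa,ab,ba\}^*$, which omits $bb$. More generally, if $\lambda\in S$ then the limit is the least biunitary submonoid containing $S$, an object familiar from the theory of codes [15].

**Theorem 2.** *Let $f$ and $g$ be trivial, and let $L$ have an acceptor with $n$ states. Then $\mathrm{cl}(L)$ has an acceptor with $n$ states, and at most $2n$ calls change the language. There are samples of total length $O(n)$ for which $n$ calls change the language.*

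*Proof.* Suppose an accepted word $u$ leads from an initial state to a state $s$. Add $\lambda$-transitions from all final states to $s$. A newly accepted word has the form $vx_1\cdots x_m$, where $v$ and all the $ux_i$ were accepted before. It therefore lies in the forward closure. When no such addition changes the acceptor, its language is forward closed. So these additions compute $\mathrm{Fw}$, and symmetric additions compute $\mathrm{Bw}$. Each state is treated at most once in each direction, which gives both upper bounds.

For the lower bound take $S=\{\lambda,a_0,a_0a_1,a_2a_1,a_2a_3,a_4a_3,\dots\}$ over the letters $a_0,\dots,a_n$. Let $X_i$ consist of $a_0,\dots,a_i$ and the two-letter words of $S$ that contain a letter of index greater than $i$. It is a prefix code for odd $i$ and a suffix code for even $i$. By induction, call $i$ returns $X_i^*$ for $1\le i\le n$. □

The next example shows that iteration cannot prove the general case.

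*Example 1.* Let $f$ be trivial, let $g$ record whether the letter $d$ occurs, and let $S=\{ab,bc,bd,abd\}$. From $bc^kd$ the backward rule gives $abc^kd$, and the forward rule then gives $bc^{k+1}d$. So the limit contains $bc^*d$. Now put $X_k=\{d,cd,\dots,c^kd\}$ and

$$P_k=(\{ab,bc,bd\}\cup aaa^*bX_k)X_k^*,\qquad Q_k=\{ab,bc\}\cup a^*bX_k^+ .$$

Each $P_k$ is forward closed and each $Q_k$ is backward closed. Also $S\subseteq Q_0$ and $Q_k\subseteq P_k\subseteq Q_{k+1}$. Every language in the exchange therefore lies in some $Q_k$, and the exchange never reaches its limit.

## 5 $\mathscr L$-Trivial Features

In this section $M$ is $\mathscr L$-trivial and $N$ is arbitrary. Fix an acceptor $A_0=(Q,I,F,\delta)$ with $n$ states and put $C=\mathrm{cl}(L(A_0))$.

The idea is to follow a cut $y\,|\,z$ in a word while the rules rewrite its two ends. The value $f(y)$ changes fewer than $|M|$ times. The value $g(z)$ may change without bound. Between two changes of $f(y)$, however, the rewriting on the left can be postponed until the rewriting on the right has finished. So only boundedly many values of $g(z)$ need be remembered.

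The following relation describes the rewriting on the left. For $\beta\in N$, write $y\to_\beta y'$ if either

- (a) $y=ut$ and $y'=vt$, where $u,v\in C$ and $f(u)=f(v)$; or
- (b) $y'=ty$, where $t\in H_C(u)$ for some $u\in C$ with $g(u)=g(y)\beta$.

**Lemma 1.**

1. *If $y\to_{g(z)}y'$ and $yz\in C$, then $y'z\in C$.*
2. *If $y\to_{g(x)\beta}y'$, then $yx\to_\beta y'x$.*
3. *If $y\to_\beta y'$, then $f(y')\in Mf(y)$.*

*Proof.* Item 1 is forward closure in case (a) and backward closure in case (b). Items 2 and 3 follow directly from the definition. □

For $W\subseteq\Sigma^*$ let

$$\Gamma_{\alpha,\beta}(W)=\{y' : f(y')=\alpha\text{ and }y\to_\beta^*y'\text{ for some }y\in W\}.$$

This operator is monotone and idempotent, and $W\subseteq\Gamma_{\alpha,\beta}(W)$ whenever $W\subseteq f^{-1}(\alpha)$. By Lemma 1(2),

$$\Gamma_{\alpha,\,g(x)\beta}(W)\,x\ \subseteq\ \Gamma_{\alpha f(x),\,\beta}(Wx).\tag{1}$$

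The next lemma justifies the postponement.

**Lemma 2.** *Suppose $W\subseteq f^{-1}(\alpha)$ and $Wz\subseteq C$. Suppose also that $u,ux\in C$ and $f(u)=\alpha f(z)$. Put $\beta=g(z)$ and $\gamma=g(x)$. Then*

$$\Gamma_{\alpha,\beta\gamma}(\Gamma_{\alpha,\beta}(W))=\Gamma_{\alpha,\beta\gamma}(W).$$

*Proof.* It suffices to show $\Gamma_{\alpha,\beta}(W)\subseteq\Gamma_{\alpha,\beta\gamma}(W)$. Let $y_0\to_\beta\cdots\to_\beta y_k$ with $y_0\in W$ and $f(y_k)=\alpha$. By Lemma 1(3) and $\mathscr L$-triviality, $f(y_i)=\alpha$ for every $i$. By Lemma 1(1), every $y_iz$ is in $C$. Since $f(y_iz)=f(u)$, every $y_izx$ is in $C$.

A step of type (a) does not depend on $\beta$. In a step $y_{i+1}=ty_i$ of type (b), the word $t$ is a head of $y_izx\in C$, and $g(y_izx)=g(y_i)\beta\gamma$. Hence every step is also a $\to_{\beta\gamma}$ step. □

The states of the new acceptor are the tuples

$$p=(q;\alpha_1,\beta_1;\dots;\alpha_m,\beta_m),\qquad m\ge1,\quad q\in Q,\quad \beta_i\in N,\quad M\alpha_1\supsetneq\dots\supsetneq M\alpha_m .$$

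Such a tuple is determined by $q$ and a partial function from $M$ to $N$, so there are at most $n(|N|+1)^{|M|}$ states. Put $\alpha(p)=\alpha_m$ and $\beta(p)=\beta_m$. For $m>1$, let $p^-$ be $p$ without its last pair. Define

$$W(p)=\begin{cases}\{y:q\in\delta(I,y),\ f(y)=\alpha_1\}&\text{if }m=1,\\ \Gamma_{\alpha_m,\beta_{m-1}}(U(p^-))&\text{if }m>1,\end{cases}\qquad U(p)=\Gamma_{\alpha_m,\beta_m}(W(p)).$$

These sets are used only in the proof. The algorithm does not compute them.

We need two operations on states. For $\gamma\in N$, the state $p\gamma$ is obtained by replacing $\beta_m$ with $\beta_m\gamma$. For $\mu\in M$, the state $\mu p$ is $p$ if $\mu\alpha_m=\alpha_m$, and otherwise is obtained by appending the pair $(\mu\alpha_m,\beta_m)$. This is a state because $M$ is $\mathscr L$-trivial. Since $W(p)$ does not depend on $\beta_m$, and $\Gamma$ is idempotent,

$$U(p\gamma)=\Gamma_{\alpha(p),\,\beta(p)\gamma}(W(p)),\qquad U(\mu p)=\Gamma_{\mu\alpha(p),\,\beta(p)}(U(p)).\tag{2}$$

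Let $p_0\xrightarrow{a_1}\cdots\xrightarrow{a_k}p_k$ be an accepting path, with $a_i\in\Sigma\cup\{\lambda\}$. Let $s$ be a state, and put $\gamma=\beta(s)$ and $\mu=\alpha(s)$. The *forward copy* of the path at $s$ is

$$p_0\gamma\xrightarrow{a_1}\cdots\xrightarrow{a_k}p_k\gamma\xrightarrow{\lambda}s,\qquad\text{with }p_0\gamma\text{ made initial.}$$

Its *backward copy* at $s$ is

$$s\xrightarrow{\lambda}\mu p_0\xrightarrow{a_1}\cdots\xrightarrow{a_k}\mu p_k,\qquad\text{with }\mu p_k\text{ made final.}$$

**Algorithm 1.** SATURATE

> **Input:** an acceptor $A_0$. **Output:** an acceptor $A$ for $\mathrm{cl}(L(A_0))$.
>
> **Initialization.** For each transition $q\xrightarrow{a}q'$ of $A_0$ and all $\alpha,\beta$, give $A$ the transition $(q;\alpha,g(a)\beta)\xrightarrow{a}(q';\alpha f(a),\beta)$. The initial states are the $(q;1,\beta)$ with $q\in I$. The final states are the $(q;\alpha,1)$ with $q\in F$.
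>
> **Saturation.** Until $A$ stops changing, do the following for each state $s$ on an accepting path.
>
> 1. If a word of $L(A)$ leads from an initial state to $s$, add the forward copies at $s$ of all current accepting paths with $\alpha(p_k)=\alpha(s)$.
> 2. If a word of $L(A)$ leads from $s$ to a final state, add the backward copies at $s$ of all current accepting paths with $\beta(p_0)=\beta(s)$.
>
> **Termination.** Output $A$.

Call a transition $p\xrightarrow{a}p'$ *sound* if

$$\alpha(p')=\alpha(p)f(a),\qquad \beta(p)=g(a)\beta(p'),\qquad U(p)\,a\subseteq U(p').$$

An initial state $p$ is sound if $\lambda\in U(p)$. A final state $p$ is sound if $\beta(p)=1$ and $U(p)\subseteq C$. An acceptor is sound if all its transitions, initial states and final states are sound. In a sound acceptor, if an accepting path for $yz$ is at $p$ after reading $y$, then

$$\alpha(p)=f(y),\qquad \beta(p)=g(z),\qquad y\in U(p),\qquad U(p)\,z\subseteq C.\tag{3}$$

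In particular its language is contained in $C$.

**Lemma 3.** *The acceptor $A$ is sound throughout Algorithm 1.*

*Proof.* In the initialization we have $W(p)a\subseteq W(p')$ for each transition, $\lambda\in W(p)$ for each initial state, and $W(p)\subseteq C$ for each final state. Soundness follows from (1) and Lemma 1(1). Now assume that $A$ is sound, and consider a copy of an accepting path $p_0\cdots p_k$ with label $v$.

*Forward copy.* By (3) there are words $u,x$ such that

$$u,ux\in C,\qquad u\in U(s),\qquad f(u)=\alpha(s)=f(v),\qquad g(x)=\beta(s)=\gamma.$$

Let $p$ be a state on the path, and let $z$ be the part of $v$ read after it. Then $W(p)z\subseteq U(p)z\subseteq C$ and $\alpha(p)f(z)=f(u)$. Lemma 2 and (2) give

$$U(p\gamma)=\Gamma_{\alpha(p),\,\beta(p)\gamma}(U(p)).\tag{4}$$

The copy of a transition $p\xrightarrow{a}p'$ clearly satisfies the conditions on $\alpha$ and $\beta$. By (4) and (1),

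$$U(p\gamma)\,a\subseteq\Gamma_{\alpha(p'),\,\beta(p')\gamma}(U(p)a)\subseteq U(p'\gamma).$$

The new initial state is sound, since $\lambda\in U(p_0)\subseteq U(p_0\gamma)$.

It remains to check $p_k\gamma\xrightarrow{\lambda}s$. Both states have the values $f(u)$ and $\gamma$. Every word of $U(p_k)$ lies in $C$ and has $f$-value $f(u)$, so it is reached from $u\in U(s)$ by a step of type (a). Thus $U(p_k)\subseteq U(s)$. By (4) and idempotence, $U(p_k\gamma)\subseteq U(s)$.

*Backward copy.* The copied transitions are sound by the same calculation, using the second equation of (2) in place of (4). The new final state is sound by (2) and Lemma 1(1) with $z=\lambda$.

It remains to check $s\xrightarrow{\lambda}\mu p_0$. Both states have the values $\mu$ and $\beta(s)$. By (3) there is $u\in C$ with $g(u)=\beta(s)$ and $U(s)u\subseteq C$. Each $t\in U(s)$ therefore satisfies $\lambda\to_{\beta(s)}t$ by a step of type (b). Since $\lambda\in U(p_0)$ and $f(t)=\mu$, equation (2) gives $t\in U(\mu p_0)$. □

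**Theorem 3.** *Let $M$ be $\mathscr L$-trivial, and let $L$ have an acceptor with $n$ states. Then $\mathrm{cl}(L)$ has an acceptor with at most $n(|N|+1)^{|M|}$ states. For fixed $f$ and $g$ it is computable in polynomial time.*

*Proof.* The state set is fixed and nothing is ever removed, so Algorithm 1 makes polynomially many passes. Each test is an emptiness test for a product of two acceptors. The paths to be copied make up a trimmed subacceptor, and they are all copied at once by mapping its transitions, initial states and final states. The running time is therefore polynomial.

After initialization $A$ accepts $L$. By Lemma 3, the output satisfies $L\subseteq L(A)\subseteq C$. Suppose $u,v,ux\in L(A)$ and $f(u)=f(v)$. Let $s$ be a state reached after $u$ on an accepting path for $ux$. By (3), step 1 applies at $s$ to an accepting path for $v$. Since the algorithm has stopped, the copy is already present, and so $vx\in L(A)$. Step 2 shows in the same way that $L(A)$ is backward closed. Hence $L(A)=C$. □

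**Theorem 4.** *If $M$ is $\mathscr L$-trivial, then $\mathcal L(f,g)$ is identifiable in the limit from positive data, with polynomial update time.*

*Proof.* The learner keeps its acceptor as long as it accepts the data. Otherwise it runs Algorithm 1 on the prefix tree of the data. On a text for $\mathrm{cl}(S)$, every guess is closed and contained in $\mathrm{cl}(S)$. Once all of $S$ has appeared, the guess is correct and never changes. □

## 6 All Other Features

We construct a language of words $[y,w]=y^r\#w$, with $y$ and $w$ read outward from the center. These words grow by two processes, each of which compares one projection of $y$ with $w$. Together the two comparisons verify a computation. The forward rule then turns its output into a new tail.

Two things must be arranged. The processes must not interfere before the computation is complete, and the tails of a word must depend on only one bit.

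### 6.1 The Language

By Post [16], there are a finite string rewriting system over an alphabet $\Omega_0$ and a word $w_0$ whose set of descendants is not recursive. Let $\Omega=\Omega_0\cup\{\diamond\}$, and let $\overline\Omega$ be a disjoint copy of $\Omega$. Put

$$\Lambda_1=\overline\Omega\cup\{\ddagger\},\qquad \Lambda_2=\Omega\cup\{!,\dagger,\ddagger\},\qquad\Lambda=\Lambda_1\cup\Lambda_2 .$$

Define morphisms $\pi_1,\pi_2:\Lambda^*\to\Lambda_2^*$ as follows. The morphism $\pi_j$ erases the letters outside $\Lambda_j$. Further, $\pi_1(\bar a)=a$ and $\pi_1(\ddagger)={!}$, while $\pi_2$ fixes $\Lambda_2$.

Let $J=\{\bar aa:a\in\Omega_0\}^*$ and $G=J\,\{\bar\ell\ell':\ell\to\ell'\text{ is a rule}\}\,J$. Let $R$ be the regular language obtained from

$$w_0\diamond\,(G\,\bar\diamond\,\diamond)^*\;!\;G\,\bar\diamond\;\dagger\,\ddagger$$

by doubling every letter of $\Omega\cup\overline\Omega$. For each $y\in R$,

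$$\pi_1(y)=p\,!\quad\text{and}\quad\pi_2(y)=p'\,!\,x\,\dagger\ddagger,\qquad\text{where }p,p',x\in(\Omega^2)^*.\tag{5}$$

Let $K$ be the set of words $x$ that occur in (5) with $p=p'$.

A word of $R$ lists rewriting steps $c_0\to c_1',\ \dots,\ c_{k-1}\to c_k'$. Apart from the doubling,

$$p=c_0\diamond c_1\diamond\cdots c_{k-1}\diamond,\qquad p'=w_0\diamond c_1'\diamond\cdots c_{k-1}'\diamond,\qquad x=c_k'.$$

So $K$ consists of the doubled forms of the words derivable from $w_0$ in at least one step. Hence $K$ is not recursive. Note also that $R$ is a prefix code, and that every sufficiently long factor of a word of $R$ contains letters of both $\Lambda_1$ and $\Lambda_2$.

Right halves are written over $\Delta=\Lambda_2\times\mathbb Z_4$. The second component of a letter is its *index*. For $k\ge1$ put

$$\zeta_2(d_1\cdots d_k)=\langle d_1,0\rangle\langle d_1,1\rangle\langle d_2,2\rangle\langle d_2,3\rangle\cdots\langle d_k,2k-2\rangle\langle d_k,2k-1\rangle .$$

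Let $\zeta_1(d_1\cdots d_k)$ be the same word without its last letter. For $x\in(\Omega^2)^*$, define $\hat x$ by

$$\zeta_2(p\,!\,x\dagger\ddagger)=\zeta_1(p\,!)\,\hat x\qquad(p\in(\Omega^2)^*).$$

The word $\hat x$ does not depend on $p$ and has odd length. It begins with $\langle!,1\rangle$, contains that letter nowhere else, and ends with $\langle\dagger,2\rangle\langle\dagger,3\rangle\langle\ddagger,0\rangle\langle\ddagger,1\rangle$.

The words $\hat x$ are the *long tiles*. The *short tiles* are the words of $\Delta^2$ that do not begin with $\langle!,1\rangle$. All the tiles together form a prefix code. A tile has *color* 0 if its first index is 3 or 0, and color 1 if its first index is 1 or 2. For $E\subseteq(\Omega^2)^*$, let $X_0^E$ be the set of short tiles of color 0. Let $X_1^E$ consist of the short tiles of color 1 and the long tiles $\hat x$ with $x\in E$.

A *$j$-stage* is a prefix $y$ of a word of $R$ such that $y$ ends in a letter of $\Lambda_j$. Words of $R$ are stages of both kinds, and no other word is. For a $j$-stage $y$, put $z_j(y)=\zeta_j(\pi_j(y))$.

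For any $y\in\Lambda^*$, let $\kappa(y)$ be the parity of $|\pi_1(y)|$ if $y$ ends in a letter of $\Lambda_1$, and the parity of $|\pi_2(y)|$ otherwise. By (5), $\kappa(y)\equiv|\pi_j(y)|\pmod 2$ for every $j$-stage $y$, and $\kappa(y)=1$ for $y\in R$. Define

$$C_E=\big\{[y,\ z_j(y)\,t]\ :\ j\in\{1,2\},\ y\text{ a $j$-stage},\ t\in (X^E_{\kappa(y)})^*\big\}.$$

Only $C_\emptyset$ and $C_K$ will be needed.

*Remark 2.* Call $j$-stages $y$ and $yb$ *consecutive* if $|\pi_j(b)|=1$. In that case $|b|$ is bounded by a constant, $\kappa(yb)\ne\kappa(y)$, and $z_j(yb)$ is $z_j(y)$ followed by one short tile of color $\kappa(y)$. For $j=1$ the tile is short because $y\notin R$, so that $\pi_1(y)$ contains no $!$. For $j=2$ it is short because its first index is even.

### 6.2 Tails and Heads

**Lemma 4.** *If $[y,w]\in C_K$, then its set of tails in $C_K$ is $(X^K_{\kappa(y)})^*$.*

*Proof.* Write $X=X^K_{\kappa(y)}$, which is a prefix code. If $y\notin R$, the right halves that occur with $y$ form a single set $z_j(y)X^*$, and the claim follows.

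If $y\in R$, they form $z_1(y)X^*\cup z_2(y)X^*$. The claim again follows if neither of $z_1(y),z_2(y)$ is a prefix of the other. Otherwise their unique occurrences of $\langle!,0\rangle$ coincide, so $p=p'$ in (5). Then $x\in K$ and $z_2(y)=z_1(y)\hat x$, and the union equals $z_1(y)X^*$. □

**Lemma 5.** *Let $b\ne\lambda$. Then $[y,w]$ and $[yb,w]$ both lie in $C_K$ iff, for some $j$, the words $y$ and $yb$ are consecutive $j$-stages and $w=z_j(yb)$.*

*Proof.* Sufficiency follows from Remark 2. For necessity, write $w=z_j(y)t=z_i(yb)t'$ as in the definition of $C_K$. Note that $y\notin R$.

Suppose $i=j$. By Remark 2, $t=\tau_1\cdots\tau_mt'$, where $m\geq1$ and the tiles $\tau_1,\dots,\tau_m$ alternate in color. All tiles of $t$ have color $\kappa(y)$, so $m=1$. The tiles of $t'$ then have both colors, so $t'=\lambda$.

Suppose $i\ne j$. Rename the two factorizations as $w=z_1(y_1)t_1=z_2(y_2)t_2$, where $\{y_1,y_2\}=\{y,yb\}$. Since $|z_1(y_1)|$ is odd and $|z_2(y_2)|$ is even, $t_1$ or $t_2$ has a long tile. Number the positions of $w$ from 0. Let $n$ be the least position at which a long tile of $t_1$ or $t_2$ starts. Say this tile is $\hat x$ and belongs to $t_h$, and let $h'=3-h$.

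Up to position $n$, the tiles of $t_1$ start at odd positions and those of $t_2$ at even positions. So no tile of $t_{h'}$ starts at $n$. The rest of $\hat x$ contains no $\langle!,1\rangle$. Hence all tiles of $t_{h'}$ that start before the end of $\hat x$ are short, and they start at positions congruent to $n+1$ modulo 2.

The letter $\langle\dagger,2\rangle$ of $\hat x$ is at such a position. If it lay in $t_{h'}$, then $\langle\dagger,2\rangle\langle\dagger,3\rangle$ and $\langle\ddagger,0\rangle\langle\ddagger,1\rangle$ would be tiles of $t_{h'}$ of different colors. It therefore lies in $z_{h'}(y_{h'})$. Since $\pi_1$ never produces $\dagger$, we have $h'=2$ and $h=1$.

The word $z_2(y_2)$ thus covers position $n$, and it contains $\langle!,1\rangle$ only once. So $\pi_2(y_2)$ begins with $p'\,!\,x\,\dagger$ for some $p'\in(\Omega^2)^*$, and the first $n$ letters of $w$ spell $\zeta_1(p'\,!)$. If $z_1(y_1)$ had length less than $n$, the tile of $t_1$ preceding $\hat x$ would be short with first index 3. It would have color 0, whereas $\hat x$ has color 1. Hence $z_1(y_1)=\zeta_1(p'\,!)$, which forces $y_1\in R$.

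It follows that $y_1=yb$ and $y_2=y$. The word $y$ contains $\dagger$ and is not in $R$, so it ends in $\dagger$ and $b=\ddagger$. Thus $y$ and $yb$ are consecutive 2-stages. Moreover $w=z_2(yb)t''$, where $t_1=\hat xt''$ and $t_2=\langle\ddagger,0\rangle\langle\ddagger,1\rangle t''$. The tiles of $t''$ have both colors, so $t''=\lambda$. □

The language $Z=\zeta_1(\Lambda_2^+)\cup\zeta_2(\Lambda_2^+)$ is regular. We may therefore fix a morphism $\theta:(\Lambda\cup\Delta)^*\to\Theta$ into a finite monoid with the following properties:

- for $y\in\Lambda^*$, the value $\theta(y)$ determines $T_R(y)$, $\kappa(y)$ and the last letter of $y$;
- for $w\in\Delta^*$, the value $\theta(w)$ determines the last letter of $w$ and whether $w\in Z$.

**Lemma 6.** *The heads in $C_K$ of a word $[y,w]\in C_K$ are determined by $\theta(y)$ and $\theta(w)$.*

*Proof.* If $y\in R$, the only head is $\lambda$. Otherwise $y$ is a $j$-stage for a single $j$, which its last letter reveals. By Lemma 5, there is no nonempty head unless $w=\zeta_j(\pi_j(y)d)$ for a letter $d$. In that case the nonempty heads are the words $b^r$ such that $yb$ is a $j$-stage and $\pi_j(b)=d$. This set depends only on $T_R(y)$, $j$ and $d$.

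It remains to recognize this case. Membership in $Z$ and the last index of $w$ tell whether $w\in\zeta_j(\Lambda_2^+)$. If so, then $w=\zeta_j(\pi_j(y)v)$ for some $v$, because $w$ extends $z_j(y)$. We have $|v|\le1$, since otherwise $z_j(y)$ would be followed by a short tile and then by a tile of the opposite color. The last index of $w$ gives the parity of $|\pi_j(y)v|$. Comparing it with $\kappa(y)$ tells whether $|v|=1$, and then the last letter of $w$ gives $d$. □

### 6.3 Finite Samples

We next write the values of $\theta$ into the letters, so that simple features can read them. For a word $v=a_1\cdots a_k$ let

$$\tilde v=(1,a_1)\,(\theta(a_1),a_2)\cdots(\theta(a_1\cdots a_{k-1}),a_k).$$

A *one-sided encoding* is a map $\iota[y,w]=\varphi(\tilde y^{\,r}\#w)$, and a *two-sided encoding* is a map $\iota[y,w]=\varphi(\tilde y^{\,r}\#\tilde w)$. Here $\varphi$ is a morphism that maps the letters bijectively onto a bifix code. It is the identity unless stated otherwise.

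An encoding preserves and reflects the prefix and suffix relations among the words $[y,w]$. The word $\iota[yb,w]$ is $\iota[y,w]$ preceded by a word that depends only on $b$ and $\theta(y)$. The word $\iota[y,wt]$ is $\iota[y,w]$ followed by a word that depends only on $t$ in the one-sided case, and only on $t$ and $\theta(w)$ in the two-sided case.

**Lemma 7.** *Let $\iota$ be an encoding. Suppose that, for nonempty $y$ and $w$:*

1. *$f(\iota[y,w])$ determines $\kappa(y)$, and also $\theta(w)$ if $\iota$ is two-sided;*
2. *$g(\iota[y,w])$ determines $\theta(y)$ and $\theta(w)$.*

*Then $\mathrm{cl}(S)$ is non-recursive for some finite $S$.*

*Proof.* By Lemmas 4 and 6, the language $\iota(C_K)$ is closed. Put $L_0=\iota(C_\emptyset)$.

There is a constant $c$ such that every word of $L_0$ longer than $c$ has the form $ve$ or $ev$, with $v\in L_0$ and $0<|e|\le c$. To see this, consider $[y,z_j(y)t]\in C_\emptyset$. If $t\ne\lambda$, remove its last tile, which is short. If $t=\lambda$, shorten $y$ to the preceding $j$-stage, using Remark 2. If $t=\lambda$ and there is no preceding $j$-stage, the word has bounded length.

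Let $S$ contain the words of $L_0$ of length at most $c$. For each $\alpha\in M$ and each word $e$ with $|e|\le c$, add one pair $u,ue\in L_0$ with $f(u)=\alpha$, if such a pair exists. Likewise add one pair $u,eu\in L_0$ for each such $e$ and each value of $g(u)$. The set $S$ is finite, and induction on length gives $L_0\subseteq\mathrm{cl}(S)$. Since $S\subseteq L_0$,

$$\iota(C_\emptyset)\subseteq\mathrm{cl}(S)\subseteq\iota(C_K).\tag{6}$$

As $y$ ranges over $R$, the pair $\big(f(\iota[y,z_1(y)]),\ \theta(z_1(y))\big)$ takes finitely many values. Let $R_0\subseteq R$ contain one representative for each value. We claim that for $x\in(\Omega^2)^*$,

$$x\in K\iff \iota[y,z_1(y)\hat x]\in\mathrm{cl}(S)\ \text{ for some }y\in R_0 .$$

If the right side holds, then $\hat x\in(X_1^K)^*$ by (6) and Lemma 4. Unique factorization into tiles gives $x\in K$.

Conversely, let $x\in K$. Some $y'\in R$ has $z_2(y')=z_1(y')\hat x$. Then $\iota[y',z_1(y')]$ and $\iota[y',z_1(y')\hat x]$ both lie in $L_0$. Let $y\in R_0$ represent $y'$. The forward rule transfers the encoded tail to $\iota[y,z_1(y)]$, and the result is $\iota[y,z_1(y)\hat x]$. This proves the claim.

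Since $R_0$ is finite and $K$ is not recursive, $\mathrm{cl}(S)$ is not recursive. □

**Theorem 5.** *If $M$ is not $\mathscr L$-trivial, there are a morphism $f:\Sigma^*\to M$, a feature $g$ and a finite sample whose limit is not recursive. For $M=\mathbb Z_2$ one may take $\Sigma=\{0,1\}$ and $f$ the parity of length.*

*Proof.* Choose $m_0\ne m_1$ with $Mm_0=Mm_1$. For $i,i'\in\{0,1\}$, choose $e_{i,i'}$ with $e_{i,i'}m_i=m_{i'}$. Use the one-sided encoding and set

$$f(\#)=m_0,\qquad f\big((\theta(y),a)\big)=e_{\kappa(y),\kappa(ya)}\quad(y\in\Lambda^*,\ a\in\Lambda).$$

All other letters map to 1. This is well defined because $\theta$ determines $\kappa$. By induction on $|y|$ we get $f(\iota[y,w])=m_{\kappa(y)}$.

The sets of encoded words with prescribed values of $\theta(y)$ and $\theta(w)$ are regular and pairwise disjoint. Let $g$ recognize all of them. Lemma 7 applies.

For the last sentence, let $\varphi$ send the letters to distinct words $01^i0$, $i\ge1$, whose length parities are the values just assigned. These words form a bifix code. Choose $g$ for this encoding in the same way. □

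The partner $g$ in Theorem 5 is built for the purpose. A two-sided encoding shows that the failure also occurs when both learners use the same simple feature.

**Corollary 1.** *Suppose $f=g$.*

1. *Let $\mathbf V$ be a class of finite monoids closed under finite direct products. If all its members are $\mathscr L$-trivial, or all are $\mathscr R$-trivial, then features with monoids in $\mathbf V$ give only regular limits of finite samples. Otherwise some such feature gives a non-recursive one.*
2. *For some $k$, length modulo $k$ gives a non-recursive limit of a finite sample over $\{0,1\}$.*
3. *Over some alphabet, so does the pair consisting of the first and last letter.*

*Proof.* (1) The regular cases are Theorem 3 and its mirror image. Otherwise, by taking direct powers, we find $M_1,M_2\in\mathbf V$ with the following elements, indexed by $\xi\in\Theta$: distinct $m_\xi\in M_1$ that all generate the same left ideal, and distinct $n_\xi\in M_2$ that all generate the same right ideal.

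Use the two-sided encoding, and define $f$ into $M_1\times M_2$ as follows:

- $\#$ maps to $(m_1,n_1)$;
- for $a\in\Lambda$, the letter $(\xi,a)$ maps to some $(e,1)$ with $em_\xi=m_{\xi\theta(a)}$;
- for $a\in\Delta$, the letter $(\xi,a)$ maps to some $(1,e)$ with $n_\xi e=n_{\xi\theta(a)}$.

Then $f(\iota[y,w])=(m_{\theta(y)},n_{\theta(w)})$, and Lemma 7 applies.

(2) Take $M_1=\mathbb Z_{|\Theta|}$ and $M_2=\mathbb Z_{|\Theta|+1}$. Their product is a cyclic group $\mathbb Z_k$. Code the letters by distinct words $01^i0$ with the required lengths modulo $k$.

(3) In the two-sided encoding, the first letter determines $\theta(y)$ and the last letter determines $\theta(w)$. □

The final step adapts the standard argument that the finite extensions of a non-recursive enumerable set are not identifiable [14].

**Theorem 6.** *If $\mathcal L(f,g)$ contains a non-recursive language, then it is not identifiable in the limit from positive data.*

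*Proof.* Let $L=\mathrm{cl}(S)$ be non-recursive, with $S$ finite. Suppose $\phi$ identifies $\mathcal L(f,g)$, and let $\sigma$ be a locking sequence for $L$. The language $L$ is recursively enumerable, and so are the languages $L_w=\mathrm{cl}(S\cup\{w\})$, uniformly in $w$.

If $w\in L$ then $L_w=L$, and $\phi(\sigma\tau)=\phi(\sigma)$ for every finite sequence $\tau$ from $L_w$. If $w\notin L$ then $L_w$ is a strictly larger member of the class, and $\phi$ must output a different grammar on some such $\sigma\tau$. Searching for this $\tau$ enumerates the complement of $L$. Hence $L$ is recursive, a contradiction. □

This completes the proof of Theorem 1.

*Remark 3.* Theorem 6 uses Gold's requirement that the guesses converge to one grammar. The definition in [5] asks only that all late guesses be correct. Under that definition, and with unrestricted grammars, one can simply guess the closure of the data. The equivalence of items (1)–(3) of Theorem 1 does not depend on this choice.

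## 7 Conclusion

The LRI and RLI learners can safely learn from each other. A forward learner that attends to word endings or to precedence is safe with every backward partner, and the limit can be computed in polynomial time even when the exchange never reaches it. The $\mathscr L$-trivial monoids are exactly the monoids with this guarantee. Outside them, two learners that are each polynomial can jointly define a non-recursive language from finitely many words.

Theorem 1 classifies a monoid against all partners, and Corollary 1 classifies product-closed families of shared features. Individual pairs $(f,g)$ remain unclassified. In particular, we do not know the least $k$ for which length modulo $k$, used by both learners, has a non-recursive limit.
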